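# The Optimal Cost of Data Valuation Based on the Shapley Value

Claude

*Autonomous unpublished manuscript*

## Abstract

*"How many utility evaluations does it take to price a dataset?"* For $N$ data points and a utility of range $r$, Jia et al. approximated the Shapley value to $l_2$ error $\epsilon$ with $O(r^2N(\log N)^2/\epsilon^2)$ evaluations. Later work reached $O(r^2N/\epsilon^2)$. We determine the optimal cost in two models. In the original model, as $N\to\infty$ and $\epsilon/r\to0$ subexponentially, $(\pi^2/4+o(1))\,r^2N/\epsilon^2$ evaluations are necessary and sufficient, even for adaptive algorithms. If the utility can be evaluated in quantum superposition, the cost becomes sublinear in $N$. For $r=1$ and small $\epsilon\ge N^{-O(1)}$, it is
$$\Theta\Big(\frac{\sqrt N}{\epsilon}\,\log\frac1\epsilon\,\log\log\frac1\epsilon\Big).$$
Both characterizations extend to exponentially small errors and assume only that the utility is bounded.

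## 1 Introduction

When many parties supply the training data for a model, the Shapley value (SV) offers a principled way to divide the proceeds. It depends on the utility of every subset of the data, and each utility may require a training run. The cost of a valuation method is therefore measured in utility evaluations.

The main theorem of Jia et al. [1, Theorem 3] shows that group testing needs only $O(N(\log N)^2)$ evaluations at fixed accuracy and confidence. The best bound we know of, due to Li, Yu and Low [5], is $O(r^2N\epsilon^{-2}\log(1/\delta))$ for failure probability $\delta$. These are guarantees for particular estimators. We ask what the best possible algorithm achieves.

**Table 1.** Summary of results for $r=1$, $\epsilon\to0$ and $\epsilon\ge N^{-O(1)}$. The quantum rows take $\delta=1/3$.

| | Access | Technique | Utility evaluations |
|---|---|---|---|
| Existing | Classical | Group testing [1] | $O(N\epsilon^{-2}\log N\log(N/\delta))$ |
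| | Classical | Size-weighted sampling [5] | $\pi^2N\epsilon^{-2}\ln(2/\delta)$ |
| | Quantum | Mean estimation [9] applied to [5] | $\tilde O(N/\epsilon)$ |
| This paper | Classical | Theorem 3 | $(\pi^2/4+o(1))N/\epsilon^2$, optimal |
| | Quantum | Theorems 6 and 8 | $\Theta(\sqrt N\epsilon^{-1}\log\frac1\epsilon\log\log\frac1\epsilon)$ |

**Classical Contribution.** In the model of [1], we find the optimal number of evaluations, including its leading constant. The constant is the same for every $\delta$ between $e^{-\sqrt N}$ and $0.99$. With a budget below the threshold by any fixed fraction, every algorithm has worst-case success probability tending to zero.

**Quantum Contribution.** In this regime, further progress for bounded utilities therefore requires stronger access to the utility. We show that standard quantum queries give a nearly quadratic saving in both $N$ and $1/\epsilon$. All $N$ points can then be valued with far fewer than $N$ evaluations. A matching lower bound shows that both logarithmic factors are necessary.

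## 2 Related Work

Wang and Jia [2] refined the group testing estimator. Li and Yu [3] obtained $O(N\epsilon^{-2}\log(N/\delta))$ evaluations, and Chen et al. [4] obtained $O(N/(\epsilon^2\delta))$. Li, Yu and Low [5] proved the bound in Table 1, which we state for a centered utility. These three papers use the same distribution of subset sizes, and [5] shows that it optimizes their bound within a family of unbiased estimators. Our classical upper bound uses this known estimator. Our additions are a sharper tail analysis and a lower bound against all algorithms. Guarantees that depend on the particular utility appear in [6, 7].

Burge et al. [8] estimate one player's SV with $O(r/\epsilon)$ quantum queries. Repeating this for every player costs $\tilde O(rN^{3/2}/\epsilon)$ in $l_2$ norm. The multivariate mean estimator of Cornelissen et al. [9], applied to the sampler of [5], costs $\tilde O(rN/\epsilon)$. We know of no earlier bound sublinear in $N$ for general bounded utilities.

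Our quantum algorithm builds on Jordan's gradient estimation [10], its combination with high-order differences by Gilyén et al. [11], the sine state from phase estimation [12], and Owen's multilinear extension [13]. Jordan's method was also used recently to learn threshold functions [14]. The idea of isolating the linear part of a function by a signed combination of noise operators goes back to Pisier [15].

The classical lower bound combines the integration by parts behind the van Trees inequality [16] with the method of mixtures [17]. The quantum lower bound starts from the polynomial method [18] and ends with a dimension count. Related counts appear in [19, 20].

## 3 Problem Formulation

Let $I=\{1,\dots,N\}$ with $N\ge2$, and let $U:2^I\to[0,r]$ satisfy $U(\emptyset)=0$. Its SV is
$$s_i(U)=\sum_{S\subseteq I\setminus\{i\}}\frac{U(S\cup\{i\})-U(S)}{N\binom{N-1}{|S|}}.$$
An $(\epsilon,\delta)$-approximation is an output $\hat s$ with $\Pr[\|\hat s-s(U)\|\le\epsilon]\ge1-\delta$, where $\|\cdot\|$ is the $l_2$ norm.

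Let $T_{\rm cl}$ be the smallest budget with which a randomized, possibly adaptive, algorithm achieves this for every $U$. Define $T_{\rm qu}$ in the same way for quantum algorithms. There, one evaluation is the unitary $|S,b\rangle\mapsto|S,b\oplus U(S)/r\rangle$, with values written in any finite binary precision that includes $0,\frac12,1$. Only evaluations are counted.

A *reduced game* is a function $2^I\to\mathbb R$ that vanishes at $\emptyset$ and $I$. Let $f$ be the reduced game equal to $2U/r-1$ on all other sets. Since $U-\frac r2f$ depends only on $|S|$,
$$s(U)=\frac{U(I)}N\mathbf 1+\frac r2\,s(f).$$
Up to one evaluation of $U(I)$, the task is thus to estimate $s(f)$ for a reduced game with $|f|\le1$, to accuracy $\alpha$. Here and throughout,
$$\alpha=2\epsilon/r\le\tfrac12,\qquad \ell=\log_2(1/\alpha).$$

## 4 Optimal SV Estimation

All proofs are in the appendices. Let $\mathbb E_k$ denote the average over sets of size $k$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. For $1\le k=|S|\le N-1$ and $K\subseteq\{1,\dots,N-1\}$, put
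$$w_k=\frac1{\sqrt{k(N-k)}},\qquad y_S=Nw_k\Big(\mathbf 1_S-\frac kN\mathbf 1\Big),\qquad Z_K=\sum_{k\in K}w_k .$$
Suppose $|g|\le1$ and $g$ is supported on sets with size in $K$. The *rounding* of $g$ takes independent values $\pm1$ with mean $g(S)$ on those sets and is zero elsewhere.

**Lemma 1.** *We have $\|y_S\|^2=N$, $\mathbb E_k[y_Sy_S^\top]=\frac N{N-1}\Pi$ and $Z_K\le\pi$. For reduced games $g$:*

*(a) $s(g)=\sum_{k=1}^{N-1}w_k\,\mathbb E_k[g(S)y_S]$.*

*(b) If $g$ is random, then $\mathbb E\|s(g)\|\le5\max_k(\mathbb E\,\mathbb E_k[g^2])^{1/2}$.*

*(c) If $f$ is the rounding of $g$, then $\mathbb E\|s(f)-s(g)\|^2\le2\sum_{k\in K}\binom Nk^{-1}$.*

### 4.1 Baseline: Size-Weighted Sampling

When $K$ contains all sizes, the following is the estimator of [4, 5].

> **Algorithm 1: Size-Weighted Sampling.**
> **Input:** reduced game $f$, set of sizes $K$, number of tests $T$.
> 1. Compute the terms of Lemma 1(a) with $k\notin K$ by enumeration. Call their sum $s^0$.
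> 2. For $t=1,\dots,T$, draw $k\in K$ with probability $w_k/Z_K$, then draw a uniform set $S_t$ of size $k$.
> 3. Output $\hat s=s^0+\frac{Z_K}T\sum_tf(S_t)\,y_{S_t}$.

Each test has variance $O(1)$ in every direction. This makes the error concentrate much more tightly than a bound on its norm alone would show.

**Lemma 2.** *Let $D=\ln(1/\delta)$. With probability at least $1-\delta$,*
$$\|\hat s-s(f)\|\le Z_K\sqrt{\frac NT}\left(1+\sqrt{\frac{4D}N+\frac{8D}{\sqrt T}}+\frac D{\sqrt T}\right).$$

### 4.2 The Exact Number of Classical Tests

Let $H$ be the binary entropy in bits.

**Theorem 3.** *Fix $\nu\in[0,\frac12)$ and $\delta_0<1$. Suppose that $N\to\infty$, $\epsilon/r\to0$, $2\ell/N\to H(\nu)$ and $e^{-\sqrt N}\le\delta\le\delta_0$. Then*
$$T_{\rm cl}=(1+o(1))\,\arcsin^2(1-2\nu)\,\frac{r^2N}{\epsilon^2}.$$
*In particular, the constant is $\pi^2/4$ whenever $\log(r/\epsilon)=o(N)$.*

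In this regime, adaptivity, pairing and regression adjustment cannot improve the worst case of Algorithm 1 by any constant factor.

### 4.3 Gradient-Based Quantum Approach

Jordan's method recovers a vector $s$ from the phase $e^{\mathrm i\tau\langle s,v\rangle}$, applied to a superposition of points $v\in[-1,1]^N$. Accuracy $\alpha$ calls for $\tau\approx\sqrt N/\alpha$. The cost of applying the phase is $\tau$ times the total absolute weight needed to write $\langle s,v\rangle$ as a combination of utilities. Lemma 1(a) has weight of order $\sqrt N$, which gives a cost linear in $N$.

We replace $\langle s,v\rangle$ by a polynomial with far smaller weight, whose gradient is close to $s$ in mean square. Define
$$\lambda_j=\min\Big\{\frac\ell j,\ \sqrt{N2^{-j}}\Big\},\qquad \Lambda=\sum_{1\le j\le\ell}\lambda_j,\qquad\beta=\frac\alpha{160}.$$

**Lemma 4.** *There are real coefficients $c(v,S)$, independent of $f$, such that $G(v)=\sum_Sc(v,S)f(S)$ is multilinear in $v\in[-1,1]^N$ and:*

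*(a) $\sum_S|c(v,S)|\le W$ for all $v$, where $W=O(\Lambda)$;*

*(b) if $v$ has independent mean-zero coordinates, then $\mathbb E\|\nabla G(v)-s(f)\|^2\le(16\beta)^2$.*

> **Algorithm 2: Gradient-Based SV Estimation.**
> **Input:** quantum access to $f$, and $\tau\ge1$.
> 1. Let $M\ge4\tau$ be a power of two. For $z\in\{0,\dots,M-1\}^N$, put $v(z)=2z/M-\mathbf 1$.
> 2. Prepare the state $\Psi_0(z)=\prod_i\psi(z_i)$, where $\psi(a)=\sqrt{2/M}\sin(\pi a/M)$.
> 3. Apply the phase $e^{\mathrm i\tau G(v(z))}$.
> 4. Measure each register in the Fourier basis. Write the resulting eigenvalue of the cyclic shift $(X_i\Psi)(z)=\Psi(z+e_i)$ as $e^{\mathrm i\omega_i}$, with $\omega_i\in(-\pi,\pi]$.
> 5. Output $\hat s_i=M\omega_i/(2\tau)$ for $i\in I$.

The next lemma shows that mean-square control of the gradient suffices.

**Lemma 5.** *Let $v=v(z)$ with $z\sim\Psi_0^2$. If Step 3 is exact, then for every $i$,*
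$$\big(\mathbb E|\hat s_i-s_i(f)|^2\big)^{1/2}\le\frac{3\pi}{2\tau}+3\big(\mathbb E|\partial_iG(v)-s_i(f)|^2\big)^{1/2}.$$

**Theorem 6.** *For all $N\ge2$, $\epsilon\le r/4$ and $\delta\le1/3$,*
$$T_{\rm qu}=O\Big(\frac{r\sqrt N}\epsilon\,\Lambda\,\log\frac1\delta\Big).$$
*For error $\epsilon$ in $l_\infty$ norm, $O\big(\frac r\epsilon\Lambda\log\frac N\delta\big)$ evaluations suffice.*

We always have $1\le\Lambda\le\min\{\ell(1+\ln\ell),\,3\sqrt N\}$. If $2\le\ell=O(\log N)$, then $\lambda_j=\Omega(\ell/j)$ for $j\le\frac12\log_2N$, so $\Lambda=\Theta(\ell\log\ell)$. If $\ell\ge\sqrt N$, the term $\lambda_1$ gives $\Lambda=\Theta(\sqrt N)$.

### 4.4 Optimality of the Quantum Approach

Call $u\in\{\pm N^{-1/2}\}^N$ a *direction* if $\sum_iu_i=0$. We construct two games with SV equal to $u$. The first is linear in $u$. The second is uniformly small, so each query reveals little about it. Their difference can be hidden in Gaussian noise whose SV is zero.

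**Lemma 7.** *Let $N\ge512$ be even and $16\le\ell\le N/24$. There is a set of sizes $K$ with $\sum_{k\in K}\binom Nk^{-1}\le3\alpha^3$. There are also reduced games $a_x$, linear in $x\in\mathbb R^N$, and $h_u$, all supported on sizes in $K$, and vectors $\xi_u,\Phi(S)$ in a Euclidean space, such that for every direction $u$:*

*(a) $s(a_u)=s(h_u)=u$;*

*(b) $\max_k\mathbb E_k[a_u^4]=O(1)$ and $\|h_u\|_\infty=O(\sqrt N/\Lambda)$;*

*(c) $a_u(S)-h_u(S)=\langle\xi_u,\Phi(S)\rangle$, with $\|\xi_u\|\le1$ and $\|\Phi(S)\|\le B:=13\sqrt N\alpha^{-1/4}$.*

**Theorem 8.** *There is an absolute constant $c_0>0$ such that, for $\delta=1/3$ and $2^{-N/25}\le2\epsilon/r\le c_0$,*
$$T_{\rm qu}=\Theta\Big(\frac{r\sqrt N}\epsilon\,\Lambda\Big).$$

## 5 Conclusion

We determined the leading constant of the classical cost of SV estimation and the exact order of its quantum cost. Several questions remain. The classical constant is established only as $\epsilon/r\to0$, and the quantum bound is shown to be tight only for constant $\delta$. The quantum algorithm requires coherent evaluation of the utility, and we have not bounded its gate count. Whether the saving in evaluations can become a saving in running time for real learning tasks is open.

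## A Proof of Lemma 1

We have $\|\mathbf 1_S-\frac kN\mathbf 1\|^2=k(N-k)/N$, so $\|y_S\|^2=N$. The matrix $\mathbb E_k[y_Sy_S^\top]$ is permutation invariant, annihilates $\mathbf 1$ and has trace $N$. It therefore equals $\frac N{N-1}\Pi$. By convexity, $w_k\le\int_{k-1/2}^{k+1/2}(x(N-x))^{-1/2}dx$, and summing gives $Z_K\le\pi$.

(a) For $|S|=k$, the coefficient of $g(S)$ in $s_i(g)$ is $\binom Nk^{-1}/k$ if $i\in S$, and $-\binom Nk^{-1}/(N-k)$ otherwise. This is the $i$th entry of $\binom Nk^{-1}w_ky_S$.

(b) For a unit vector $u$, Cauchy–Schwarz gives $\mathbb E_k[g\langle u,y_S\rangle]\le(2\,\mathbb E_k[g^2])^{1/2}$. Sum over $k$, and use Jensen's inequality and $\sqrt2\pi<5$.

(c) By independence, the expectation is at most $\sum_{k\in K}Nw_k^2\binom Nk^{-1}$, and $Nw_k^2\le2$. ∎

## B Proof of Lemma 2

We use Bousquet's inequality [21] in the following form. Let $Y_1,\dots,Y_T$ be i.i.d. centered vectors with $\|Y_t\|\le b$ and variance at most $\sigma^2$ in every unit direction. Then $V=\|\sum_tY_t\|$ satisfies, with probability at least $1-e^{-D}$,
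$$V\le\mathbb EV+\sqrt{2D(T\sigma^2+2b\,\mathbb EV)}+bD/3.$$

Let $Y_t$ be $Z_Kf(S_t)y_{S_t}$ minus its mean. By Lemma 1, the error of Algorithm 1 is $V/T$. The same lemma allows $b=2Z_K\sqrt N$ and $\sigma^2=2Z_K^2$, and gives $\mathbb EV\le Z_K\sqrt{NT}$. Substituting proves the claim. ∎

## C Proof of Theorem 3

Fix $\gamma\in(0,1)$. For $\nu'\in[0,\frac12)$, let $K=\{1\le k\le N-1:\nu'\le k/N\le1-\nu'\}$ and $Z=Z_K$. As $N\to\infty$,
$$Z\to\int_{\nu'}^{1-\nu'}\frac{dp}{\sqrt{p(1-p)}}=2\arcsin(1-2\nu').$$
We bound $T_{\rm cl}$ above and below by multiples of $Z^2N/\alpha^2$. The theorem follows by letting $\gamma\to0$ and $\nu'\to\nu$. Note that $\alpha^{-2}=2^{N(H(\nu)+o(1))}$.

**Upper bound.** Take $\nu'<\nu$, or $\nu'=0$ if $\nu=0$. The enumeration costs at most $2\cdot2^{NH(\nu')}=o(\alpha^{-2})$ evaluations. Take $T=\lceil(1+\gamma)Z^2N/\alpha^2\rceil$. Since $D\le\sqrt N$, both $D/N$ and $D/\sqrt T$ tend to zero. Lemma 2 then gives error at most $\alpha$ for large $N$.

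**Lower bound.** Take $\nu'>\nu$, $d=N-1$ and $T=\lfloor(1+\gamma)^{-6}Z^2N/\alpha^2\rfloor$. Suppose an algorithm with budget $T$ succeeds with probability at least $1-\delta_0$ on every game.

*Step 1: a random game.* Draw $\theta$ from the centered Gaussian on $\mathbf 1^\perp$ with covariance $(\alpha/d)\,\mathrm{Id}$. Let $g(S)=\tanh\langle\theta,y_S\rangle$ for $|S|\in K$, and $g(S)=0$ otherwise. Let $f$ be the rounding of $g$.

Without the $\tanh$, the SV of $g$ would be $ZN\theta/d$. We have $|\tanh z-z|\le|z|^3/3$, and $\langle\theta,y_S\rangle$ is Gaussian with variance at most $2\alpha$. Lemma 1(b) therefore gives
$$\mathbb E\|s(g)-ZN\theta/d\|=O(\alpha^{3/2}).$$
Also, $\binom Nk\ge2^{NH(\nu')}/(N+1)$ for $k\in K$. So Lemma 1(c) gives $\mathbb E\|s(f)-s(g)\|^2=o(\alpha^2)$.

Put $\hat\theta=\frac d{ZN}\Pi\hat s$ and $\rho=(1+\gamma)\alpha/Z$. By Markov's inequality,
$$\Pr[\|\hat\theta-\theta\|\le\rho]\ge1-\delta_0-o(1).\tag{1}$$

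Fix the algorithm's random seed so that (1) still holds. Discard repeated queries and queries with size outside $K$, since their answers are known. Write $y_t=y_{S_t}$ and $f_t=f(S_t)$ for the rest. Pad to exactly $T$ steps using $y_t=0$ and independent fair signs $f_t$.

Given $\theta$, the transcript has probability $\prod_te^{f_t\langle\theta,y_t\rangle}/(2\cosh\langle\theta,y_t\rangle)$. The gradient of its logarithm is
$$\Delta=\sum_t\big(f_t-\tanh\langle\theta,y_t\rangle\big)y_t.$$

*Step 2: controlling $\Delta$.* On $\mathbf 1^\perp$, define
$$V=\sum_ty_ty_t^\top,\qquad\mu=T\sqrt N,\qquad A=(\mathrm{Id}+V/\mu)^{-1}.$$
Since $\operatorname{tr}V\le NT$, we have $0\preceq A\preceq\mathrm{Id}$, $\operatorname{tr}A\ge d-\sqrt N$ and $\det A\ge e^{-NT/\mu}$.

Given $\theta$ and the past, $f_t-\tanh\langle\theta,y_t\rangle$ is centered and lies in an interval of length 2. Applying Hoeffding's lemma [22] at each step gives $\mathbb E\exp(\langle x,\Delta\rangle-\frac12x^\top Vx)\le1$ for every fixed $x$. Averaging over $x\sim\mathcal N(0,\mathrm{Id}/\mu)$ yields
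$$\mathbb E\big[(\det A)^{1/2}e^{\Delta^\top A\Delta/(2\mu)}\big]\le1.$$
Hence $\mathbb E\exp\big((\|A\Delta\|^2-NT)/(2\mu)\big)\le1$. Since $z_+\le e^z$,
$$\mathbb E\big(\|A\Delta\|-\sqrt{NT}\big)_+\le\frac{\mathbb E(\|A\Delta\|^2-NT)_+}{\sqrt{NT}}\le\frac{2\mu}{\sqrt{NT}}=2\sqrt T.\tag{2}$$

*Step 3: integration by parts.* Let $\rho'=(1+\gamma)\rho$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,\rho]$, vanishes beyond $\rho'$, and has $|\chi'|\le2/(\gamma\rho)$. Put $q=\mathbb E\chi(\|\theta-\hat\theta\|)$.

For a fixed transcript, $A$ and $\hat\theta$ are constant. The vector field $\Xi(\theta)=\chi(\|\theta-\hat\theta\|)A(\theta-\hat\theta)$ is smooth and compactly supported, and
$$\operatorname{div}\Xi\ge\chi(\|\theta-\hat\theta\|)(d-\sqrt N)-4/\gamma.$$
Integrate by parts in $\theta$ against the joint density, and sum over transcripts. Using (2) and $\mathbb E\|\theta\|\le\sqrt\alpha$, we get
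$$q(d-\sqrt N)-\frac4\gamma\le-\mathbb E\Big\langle\Xi,\ \Delta-\frac d\alpha\theta\Big\rangle\le\rho'\Big(q\sqrt{NT}+2\sqrt T+\frac d{\sqrt\alpha}\Big).$$

By the choice of $T$, we have $\rho'\sqrt{NT}\le N/(1+\gamma)$. The last two terms contribute $O(\sqrt N+N\sqrt\alpha)=o(N)$. Thus
$$qN\Big(1-\frac1{1+\gamma}-o(1)\Big)\le o(N),$$
so $q\to0$. But $q$ is at least the probability in (1), which is a contradiction. ∎

## D Proof of Lemma 4

Let $F(x)=\sum_Sf(S)\prod_{i\in S}x_i\prod_{i\notin S}(1-x_i)$. Owen's formula [13] states that $s(f)=\int_0^1\nabla F(p\mathbf 1)\,dp$.

Write $\bar p=p(1-p)$. Let $\mathbb E^p$ be the expectation over a set $S$ containing each player independently with probability $p$. The functions $\prod_{i\in J}(\mathbf 1_{i\in S}-p)/\sqrt{\bar p}$, for $J\subseteq I$, form an orthonormal basis. The coefficients $\hat f_p(J)$ of $f$ in this basis satisfy
$$\sum_J\hat f_p(J)^2\le1,\qquad F(p\mathbf 1+\bar p\,t\,v)=\sum_J\hat f_p(J)\,(t\sqrt{\bar p})^{|J|}\prod_{i\in J}v_i.\tag{3}$$
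In particular, $\|\nabla F(p\mathbf 1)\|\le\bar p^{-1/2}$.

**Construction.** For an integer $L\ge1$ and $m=1,\dots,2L$, put
$$x_m=\frac{(2m-1)\pi}{2L},\qquad b_m=\frac{(-1)^{m+1}}{4L\sin^2(x_m/2)}.$$
The interpolation formula of M. Riesz [23] states that $\sum_m|b_m|=L$, and that $\varphi'(0)=\sum_mb_m\varphi(x_m)$ for every trigonometric polynomial $\varphi$ of degree at most $L$.

Put $t_m=\sin x_m$ and $\mu_n=\sum_mb_mt_m^n$. Taking $\varphi=\sin^n$ shows that $\mu_1=1$ and that $\mu_n=0$ for all other $0\le n\le L$. Moreover, $|\mu_n|\le L$ for all $n$.

For $\bar p\ge\beta^2$, take $L=L_p=\lceil4\log_2(1/\beta)/\log_2(1/\bar p)\rceil$, so that $\bar p^{L/4}\le\beta$. Define
$$G_p(v)=\begin{cases}\bar p^{-1}\sum_mb_m\,F(p\mathbf 1+\bar p\,t_mv),&L_p\le\sqrt{N\bar p},\\[2pt]\bar p^{-1}\,\mathbb E^p\big[f(S)\langle v,\mathbf 1_S-p\mathbf 1\rangle\big],&\text{otherwise.}\end{cases}$$
Let $G=\int_{\bar p\ge\beta^2}G_p\,dp$. This is linear in $f$ and multilinear in $v$.

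**(a)** The point $p\mathbf 1+\bar pt_mv$ lies in $[0,1]^N$, where $F$ is a convex combination of values of $f$. Also, $\mathbb E^p|\langle v,\mathbf 1_S-p\mathbf 1\rangle|\le\sqrt{N\bar p}$. So the total absolute weight of $G_p$ is at most $\min\{L_p,\sqrt{N\bar p}\}/\bar p$.

Consider those $p$ with $\bar p\ge\beta^2$ and $2^{-j-1}<\min\{p,1-p\}\le2^{-j}$. The integral of $1/\bar p$ over them is at most 4. If there are any, then $j\le2\log_2(1/\beta)\le18\ell$ and $L_p\le54\ell/j$. Since $\lambda_j$ is nonincreasing, we may take
$$W=216\sum_{j\le18\ell}\lambda_j=O(\Lambda).$$

**(b)** In the second case of the definition, $G_p(v)=\langle\nabla F(p\mathbf 1),v\rangle$ exactly. In the first case, (3) gives
$$G_p(v)-\langle\nabla F(p\mathbf 1),v\rangle=\bar p^{-1}\sum_{|J|>L}\mu_{|J|}\,\bar p^{|J|/2}\hat f_p(J)\prod_{i\in J}v_i.$$
Distinct multilinear monomials in $v$ are orthogonal and have second moment at most 1. Using $\bar p\le1/4$,
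$$\big(\mathbb E\|\nabla G_p-\nabla F(p\mathbf 1)\|^2\big)^{1/2}\le\frac L{\bar p}\max_{n>L}\sqrt n\,\bar p^{n/2}=\frac{L\sqrt{L+1}\,\bar p^{L/2}}{\sqrt{\bar p}}\le\frac{3\beta}{\sqrt{\bar p}}.$$
The last step uses $\bar p^{L/2}\le2^{-L/2}\beta$ and $L\sqrt{L+1}\,2^{-L/2}\le3$.

By Minkowski's inequality,
$$\big(\mathbb E\|\nabla G-s(f)\|^2\big)^{1/2}\le\int_0^1\frac{3\beta\,dp}{\sqrt{\bar p}}+\int_{\bar p<\beta^2}\frac{dp}{\sqrt{\bar p}}=3\pi\beta+2\arcsin(2\beta)\le16\beta.\qquad∎$$

## E Proof of Lemma 5

Write $s=s(f)$, $\Psi=e^{\mathrm i\tau G}\Psi_0$ and $\omega_i^*=2\tau s_i/M$. By multilinearity, $G(v+2e_i/M)=G(v)+\frac2M\partial_iG(v)$. Hence
$$(X_i\Psi)(z)=e^{\mathrm i\tau G(v)}\,e^{2\mathrm i\tau\partial_iG(v)/M}\,(X_i\Psi_0)(z).$$
This also holds when $z_i=M-1$, because both sides then contain the factor $\psi(0)=0$.

Direct summation gives $\|X_i\Psi_0-\Psi_0\|=2\sin\frac\pi{2M}\le\pi/M$. By the spectral theorem and the triangle inequality,
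$$\big(\mathbb E|e^{\mathrm i\omega_i}-e^{\mathrm i\omega_i^*}|^2\big)^{1/2}=\|(X_i-e^{\mathrm i\omega_i^*})\Psi\|\le\frac\pi M+\frac{2\tau}M\big(\mathbb E|\partial_iG(v)-s_i|^2\big)^{1/2}.$$

Since $|s_i|\le2$, we have $|\omega_i^*|\le1$, and so $|\omega_i-\omega_i^*|\le\pi+1$. For $|x|\le\pi+1$ we have $|x|\le3|e^{\mathrm ix}-1|$. Multiplying the display by $3M/(2\tau)$ proves the lemma. ∎

## F Proof of Theorem 6

**Accuracy.** Take $\tau=\sqrt N/\beta$. Under $\Psi_0^2$, the coordinates of $v(z)$ are independent and symmetric about zero. Lemmas 4 and 5, with the triangle inequality in $\mathbb R^N$, give
$$\big(\mathbb E\|\hat s-s(f)\|^2\big)^{1/2}\le(3\pi/2+48)\beta\le\alpha/3.$$
With an exact phase, the error is therefore at most $\alpha$ with probability at least $8/9$.

**Complexity calculation.** We use Hamiltonian simulation [24, 25] in the following form. Suppose the block of a unitary $V$ on which the ancillas are zero equals $\mathcal H/W$, with $\mathcal H$ Hermitian. Then $O(\tau W+\log(1/\eta))$ controlled uses of $V^{\pm1}$ give a unitary whose corresponding block is within $\eta$ of $e^{\mathrm i\tau\mathcal H}$ in operator norm.

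Since $f(\emptyset)=0$, we may enlarge $|c(v,\emptyset)|$ so that $\sum_S|c(v,S)|=W$. Define $V$, controlled on $z$, as follows.

1. Prepare $\sum_S\sqrt{|c(v(z),S)|/W}\,|S\rangle$ and evaluate the utility.
2. Rotate a fresh qubit so that its amplitude on $|0\rangle$ is $\operatorname{sign}(c(v(z),S))f(S)$.
3. Undo the evaluation and the preparation.

This uses two evaluations, and its block is $\operatorname{diag}(G(v(z)))/W$. To control $V$, it suffices to control the rotation.

With $\eta=0.01$, Algorithm 2 uses $O(\tau W+1)=O(\sqrt N\Lambda/\alpha)$ evaluations. It succeeds with probability at least $(\sqrt{8/9}-0.01)^2>4/5$.

**Confidence.** Make $O(\log(1/\delta))$ independent runs at accuracy $\alpha/3$. This changes $\Lambda$ by at most a constant factor. Return an output lying within $2\alpha/3$ of more than half of the outputs. With probability at least $1-\delta$, more than half of the runs succeed. Such an output then exists, and any such output is within $\alpha$ of $s(f)$.

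**The $l_\infty$ bound.** Take $\tau=1/\beta$. The same argument shows that each coordinate is within $\alpha$ with probability at least $4/5$. Take coordinatewise medians over $O(\log(N/\delta))$ runs. ∎

## G Proof of Lemma 7

**The sizes.** Call $j\le\ell$ *good* if $\lambda_j\ge16$ and $jN2^{-j}\ge12\ell$. The index $j=1$ is good.

The indices that fail the first condition contribute at most $\min\{16\ell,4\sqrt{N/2}\}\le16\lambda_1$ to $\Lambda$. Those that fail the second have $N2^{-j}<12\ell\le\ell^2$, and hence $\sqrt{N2^{-j}}\le\lambda_1$. By a geometric sum, they contribute at most $4\lambda_1$. Thus $\sum_{j\text{ good}}\lambda_j\ge\Lambda/21$.

For good $j$, let $K_j=\{k:N2^{-j-1}<k\le N2^{-j}\}$, and let $K$ be the union of these sets. Since $N2^{-j}\ge256$, we have $\sum_{k\in K_j}1/k\ge1/3$. For $k\in K_j$ we have $jk\ge6\ell$, so
$$\binom Nk^{-1}\le2^{-jk}\le\alpha^32^{-k/2}.$$
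Summing over $k\in K$ gives at most $3\alpha^3$.

Let $L_j$ be the largest odd integer not exceeding $\lambda_j/16$. Then, for $k\in K_j$,
$$L_j\ge\lambda_j/48,\qquad L_j^2\le k/128,\qquad jL_j\le\ell/16.\tag{4}$$

**The games.** For odd $L$, the function $P_L(x)=\sin(L\arcsin x)$ is, up to sign, the Chebyshev polynomial of degree $L$. It is odd and bounded by 1 on $[-1,1]$. By the Chebyshev recurrence, the absolute values of its coefficients sum to at most $3^L$.

For $t\ge0$ we have $\sin t\ge t-t^3/6$, and on $[0,1]$ we have $x\le\arcsin x\le\pi x/2$. Together with oddness, these give
$$xP_L(x)\ge Lx^2-L^3x^4\qquad(|x|\le1).$$

For a direction $u$ and $|S|=k\in K$, let $m=\frac{\sqrt N}k\sum_{i\in S}u_i\in[-1,1]$. Under $\mathbb E_k$, this is the mean of $k$ signs drawn without replacement from a balanced population. Hence
$$\mathbb E_k[m^2]=\frac{N-k}{k(N-1)}\ge\frac1{2k},\qquad\mathbb E_k[m^4]\le\frac3{k^2}.$$
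The second bound holds because the expectation of a continuous convex function of the sum is at most its value under sampling with replacement [22, Theorem 4]. By (4), $\mathbb E_k[mP_{L_j}(m)]\ge L_j/(4k)$ for $k\in K_j$.

Define the following numbers, which do not depend on $u$:
$$\kappa=\sum_{j\text{ good}}\sum_{k\in K_j}\frac N{N-k}\mathbb E_k[mP_{L_j}(m)],\qquad\kappa_0=\sum_{k\in K_1}\frac N{N-k}\mathbb E_k[m^2].$$
Then $\kappa_0\ge1/3$ and $\kappa\ge\sum_{j\text{ good}}L_j/12$. In particular, $\kappa\ge1/12$ and $\kappa=\Omega(\Lambda)$.

Define the two games, each zero on all other sets, by
$$h_u(S)=\frac{\sqrt N}\kappa P_{L_j}(m)\quad(|S|\in K_j),\qquad a_x(S)=\frac N{\kappa_0|S|}\sum_{i\in S}x_i\quad(|S|\in K_1).$$
On sizes in $K_1$ we have $a_u=\sqrt Nm/\kappa_0$ and $k>N/4$. Part (b) follows.

**Part (a).** Both SVs are orthogonal to $\mathbf 1$ and invariant under the permutations fixing $u$. They are therefore multiples of $u$. We have $w_k\langle u,y_S\rangle=\sqrt Nm/(N-k)$, so Lemma 1(a) gives $\langle u,s(h_u)\rangle=\langle u,s(a_u)\rangle=1$.

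**Part (c).** For $|S|=k\in K_j$, write
$$a_u(S)-h_u(S)=\sqrt N\sum_{n=1}^{L_j}c_{j,n}m^n.$$
The coefficients do not depend on $u$, and $\sum_n|c_{j,n}|\le3+12\cdot3^{L_j}\le13\cdot3^{L_j}$. Set $c_{j,n}=0$ for $L_j<n\le L_1$, and put
$$\xi_u=\bigoplus_{n=1}^{L_1}2^{-n/2}u^{\otimes n},\qquad\Phi(S)=\sqrt N\bigoplus_{n=1}^{L_1}c_{j,n}\Big(\frac{\sqrt{2N}}k\mathbf 1_S\Big)^{\otimes n}.$$
Let $\Phi(S)=0$ when $|S|\notin K$.

The required identity and the bound $\|\xi_u\|\le1$ are immediate. Since $3\sqrt{2N/k}\le6\cdot2^{j/2}\le2^{4j}$, (4) gives
$$\|\Phi(S)\|\le13\sqrt N\big(3\sqrt{2N/k}\big)^{L_j}\le13\sqrt N\,2^{\ell/4}=B.\qquad∎$$

## H Proof of Theorem 8

The upper bound is Theorem 6. For the lower bound, taking $c_0$ small makes both $\ell$ and $N\ge25\ell$ as large as we need. We may assume that $N$ is even and $\ell\le N/24$. Indeed, adding a null player preserves the other players' values and changes $\Lambda$ by at most a constant factor.

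Suppose an algorithm succeeds with probability at least $2/3$ using $T\le c_1\sqrt N\Lambda/\alpha$ evaluations, where $c_1$ is a small absolute constant.

**Step 1: a decoding problem.** There are at least $2^N/(N+1)$ directions. A Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. A greedy choice therefore gives a set $\mathcal U$ of at least $e^{N/8}/(N+1)$ directions with pairwise $l_2$ distance at least 1.

Use the objects of Lemma 7. Let $\Gamma$ be a standard Gaussian vector in the span of the $\xi_u$, and put
$$\sigma=\alpha^{2/3},\qquad\zeta(S)=\frac\sigma B\langle\Gamma,\Phi(S)\rangle.$$
The game $\zeta$ is a linear combination of the games $a_u-h_u$, so $s(\zeta)=0$. Each $\zeta(S)$ is Gaussian with variance at most $\sigma^2$.

For $x\in\mathbb R^N$, let $f_x$ be the rounding of $\sin(\zeta+a_x)$ on the sizes $K$. Run the algorithm on $f_x$, and decode its output to the $u'\in\mathcal U$ for which $4\alpha u'$ is nearest, with a fixed rule for ties. Let $p_{u'}(x)$ be the overall probability of decoding to $u'$.

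Take $x=4\alpha u$ with $u\in\mathcal U$. Then $s(\zeta+a_x)=x$. Since $|\sin z-z|\le z^2$, Lemma 1(b,c) and Lemma 7 give
$$\mathbb E\|s(f_x)-x\|=O(\sigma^2+\alpha^{3/2})=O(\alpha^{4/3}).$$
For small $c_0$, we thus have $\|s(f_x)-x\|<\alpha$ with probability at least $14/15$. If the algorithm also succeeds, decoding returns $u$. Hence
$$p_u(4\alpha u)\ge3/5\qquad(u\in\mathcal U).\tag{5}$$

**Step 2: derivatives of the output probabilities.** Fix signs $\varsigma_{u'}\in\{\pm1\}$, and let $p=\sum_{u'}\varsigma_{u'}p_{u'}$.

By the polynomial method [18], each output probability of a $T$-query algorithm is a multilinear polynomial of degree at most $2T$ in the input signs $(f(S))_{|S|\in K}$. Let $Q$ be the corresponding signed sum of these polynomials. Then $|Q|\le1$ on the Boolean cube, and hence on the solid cube. Averaging over the rounding gives
$$p(x)=\mathbb E\,R(\zeta+a_x),\qquad R(z)=Q(\sin z),$$
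where the sine acts on each entry. In particular, $p$ is smooth, and so is each $p_{u'}$.

Fix $u\in\mathcal U$ and define
$$q(t,t')=\mathbb E\,R\big(\zeta+th_u+t'(a_u-h_u)\big),$$
so that $p(tu)=q(t,t)$. We bound derivatives in the two variables by different methods.

For fixed $z$, the function $t\mapsto R(z+th_u)$ is bounded by 1. It is a finite linear combination of exponentials $e^{\mathrm i\omega t}$ with $|\omega|\le\omega_0:=2T\|h_u\|_\infty$. Bernstein's inequality [26] states that the $j$th derivative of such a function is bounded by $\omega_0^j$.

By Lemma 7(c), the variable $t'$ translates $\Gamma$ by $t'(B/\sigma)\xi_u$. For bounded $\varphi$ and $w$ in the span of the $\xi_u$, differentiating the Gaussian density gives
$$\Big|\frac{d^i}{dt'^i}\mathbb E\,\varphi(\Gamma+t'w)\Big|\le\|\varphi\|_\infty\|w\|^i\sqrt{i!},$$
because the $i$th Hermite polynomial has second moment $i!$.

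Combining the two bounds gives $|\partial_t^j\partial_{t'}^iq|\le\omega_0^j(B/\sigma)^i\sqrt{i!}$. By the binomial theorem,
$$\Big|\frac{d^n}{dt^n}p(tu)\Big|\le\big(\omega_0+\sqrt n\,B/\sigma\big)^n.$$

Take $n=\lfloor N/100\rfloor$. Let $\tilde p_{u'}$ be the Taylor polynomial of $p_{u'}$ at $0$ of total degree less than $n$. Using $n!\ge(n/e)^n$, the Taylor remainder of $p$ at $4\alpha u$ is at most
$$\Big(\frac{4e\alpha\,\omega_0}n+\frac{4e\alpha B}{\sigma\sqrt n}\Big)^n=\big(O(c_1)+O(\alpha^{1/12})\big)^n\le\frac1{10},$$
provided $c_0$ and $c_1$ are small. The signs were arbitrary, so
$$\sum_{u'\in\mathcal U}\big|p_{u'}(4\alpha u)-\tilde p_{u'}(4\alpha u)\big|\le\frac1{10}\qquad(u\in\mathcal U).\tag{6}$$

**Step 3: counting dimensions.** The matrix $(p_{u'}(4\alpha u))_{u,u'\in\mathcal U}$ is row stochastic. By (5) and (6), the matrix $(\tilde p_{u'}(4\alpha u))_{u,u'}$ is strictly diagonally dominant. Its rank is therefore $|\mathcal U|\ge e^{N/8}/(N+1)$.

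On the other hand, its columns are evaluations of polynomials of degree less than $n$ in $N$ variables. Its rank is thus at most
$$\binom{N+n}n\le\Big(\frac{e(N+n)}n\Big)^n\le(101e)^{N/100}<e^{0.06N}.$$
For large $N$ these two bounds contradict each other. Hence $T_{\rm qu}>c_1\sqrt N\Lambda/\alpha$. ∎
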